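# Sharp Laws of Large Numbers for Pairwise Martingale Differences, With an Application to Variable Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale difference divergence (MDD) vanishes exactly when one variable is mean independent of another. We ask whether centered, identically distributed variables obey the law of large numbers when their pairwise MDDs vanish. They need not, even if they are exchangeable and have all moments of order below two. For any given integrable law of $|X_i|$, we find the worst-case value of $\mathbb E\min(\bar X_n^2,|\bar X_n|)$ up to absolute constants. We also obtain two integral tests that are necessary and sufficient for the weak law and the strong law, respectively, to hold for all such sequences. For tails of order $x^{-2}$ the worst-case value is of order $n^{-1/2}$. For tails of order $x^{-2}\log x$ the weak law always holds but the strong law can fail, and with any higher power of the logarithm the weak law can fail. The test for the weak law is unchanged if each variable is mean independent of every $k$ others, for any fixed $k$. The same test decides whether an unbiased predictor of a nonconstant centered response can have zero MDD, and so escape marginal screening.

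KEY WORDS: Conditional mean independence; Exchangeability; Heavy tails; Integral test; Martingale difference divergence.

## 1. INTRODUCTION

Shao and Zhang (2014) call $V-\mathbb E(V)$ a martingale difference with respect to $U$ when

$$\mathbb E(V|U)=\mathbb E(V)\quad\text{almost surely.}\tag{1}$$

To quantify violations of (1), they adapted the distance covariance of Székely, Rizzo, and Bakirov (2007). This gave the martingale difference divergence (MDD) and its standardized version, the martingale difference correlation (MDC). Their definition involves one pair of variables, whereas a martingale difference sequence is centered given its whole past. It is the pairwise property that is examined in marginal screening and in time series tests that aggregate over single lags (Escanciano and Velasco 2006; Rolla 2023).

For square integrable variables, Shao and Zhang place (1) between independence and zero correlation. Unlike zero correlation, however, (1) makes sense with only a first moment. This raises the question studied here. If $X_1,X_2,\ldots$ are centered and identically distributed, and $\mathrm{MDD}(X_j|X_i)=0$ for all $i<j$, must the sample mean converge to zero?

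The neighboring results suggest that it should. Etemadi (1981) proved the strong law for integrable, identically distributed, pairwise independent variables. For identically distributed martingale difference sequences, Elton (1981) showed that the weak law always holds and that $\mathbb E|X_1|\log^+|X_1|<\infty$ is the exact condition for the strong law. For uncorrelated variables with bounded variances, the strong law goes back to Rajchman (1932); see Janisch (2021) for recent extensions, also with finite variances. Thus the answer is yes when the variance is finite. The usual passage to infinite variance by truncation is blocked, because truncating $V$ destroys (1).

The closest indication of trouble that we know comes from symmetric stable vectors of index in $(1,2)$. Their regressions are linear (Kanter 1972), with slopes determined by the covariation, which is not symmetric in its arguments (Samorodnitsky and Taqqu 1994, chaps. 2 and 4). One regression can therefore vanish while the other does not, and a counterexample with stable tails can be built from such a pair. We are not aware of earlier work that draws this conclusion or locates the boundary.

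In this article, we answer the question completely in terms of the law of $|X_1|$. The weak law holds for all such sequences if and only if

$$\int_1^\infty\frac{dx}{x^2\,\mathbb E(|X_1|-x)_+}=\infty.\tag{2}$$

A second, more demanding test is necessary and sufficient for the strong law. Both tests come from matching upper and lower bounds for the sample mean at every sample size. The boundary lies slightly beyond finite variance: $\mathbb E\{X_1^2/\log^2(e+|X_1|)\}<\infty$ suffices for the strong law, and no larger power of the logarithm suffices even for the weak law.

When (2) fails, we construct exchangeable counterexamples in which each variable is mean independent of every $k$ others, for any prescribed $k$. These also yield unbiased predictors that jointly determine a response, although no group of $k$ of them has positive MDC with it.

Section 2 presents the bounds and the two laws, and Section 3 treats screening. Section 4 contains examples and Section 5 concludes. All proofs are in the Technical Appendix.

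Throughout, $\xi$ is a nonnegative random variable, scaled so that $\mathbb E\xi=1$. We write $|X|\sim\xi$ for equality in law, $\bar X_n=n^{-1}\sum_{i\le n}X_i$, and $\phi(x)=\min(x^2,|x|)$. Note that $\mathbb E\phi(\bar X_n)\to0$ if and only if $\bar X_n\to0$ in $\mathcal L^1$. The symbol $\asymp$ means that a ratio stays bounded away from zero and infinity. We use the conventions $1/0=\infty$ and $1/\infty=0$.

## 2. PAIRWISE MARTINGALE DIFFERENCES

For a real variable $U$ and an integrable variable $V$, the MDD is defined by

$$\mathrm{MDD}(V|U)^2=\frac1\pi\int_{\mathbf R}\big|\mathbb E\{(V-\mathbb EV)e^{isU}\}\big|^2\,\frac{ds}{s^2}\in[0,\infty].$$

By uniqueness of Fourier transforms, it is zero if and only if (1) holds. The same is true of the version for a vector $U$ in Shao and Zhang (2014).

*Definition (Pairwise martingale differences).* A finite or infinite sequence $(X_i)$ belongs to $\mathcal M(\xi)$ if $\mathbb EX_i=0$ and $|X_i|\sim\xi$ for all $i$, and $\mathrm{MDD}(X_j|X_i)=0$ for all $i<j$.

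Our results are expressed through three functions of the law of $\xi$,

$$L(t)=\mathbb E(\xi-t)_+,\qquad H(t)=\mathbb E\min(\xi,t)^2,\qquad R(t)=\int_1^t\frac{dx}{x^2L(x)},$$

and through the sequence

$$\epsilon_n=\inf_{t>1}\left\{\frac{H(t)}n+\frac1{R(t)}\right\}.$$

Condition (2) says that $R(\infty)=\infty$, which is equivalent to $\epsilon_n\to0$.

The first theorem bounds the sample mean in terms of the pairwise divergences, whether or not they vanish.

*Theorem 1.* Let $X_1,\ldots,X_n$ have mean zero and $|X_i|\sim\xi$, and put $\Delta_n=n^{-2}\sum_{i<j}\mathrm{MDD}(X_j|X_i)$. Then for every $t>1$,

$$\mathbb E\phi(\bar X_n)\le144\left\{\frac{H(t)}n+\frac1{R(t)}+\sqrt t\,\Delta_n\right\}.$$

In particular, $\mathbb E\phi(\bar X_n)\le144\,\epsilon_n$ on $\mathcal M(\xi)$.

The term $H(t)/n$ is the familiar variance of a truncated mean. The term $1/R(t)$ replaces the usual truncation error $L(t)$, and it can be much larger. The next theorem shows that it is unavoidable, for every $\xi$.

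*Theorem 2.* For each $n\ge2$ there is an exchangeable vector $(X_1,\ldots,X_n)\in\mathcal M(\xi)$ with symmetric marginals such that

$$\mathbb E\phi(\bar X_n)\ge10^{-5}\epsilon_n.$$

For all $n$ beyond a threshold depending on $\xi$, this vector also satisfies $P(|\bar X_n|\ge1/4)\ge10^{-5}\epsilon_n$.

We now state the two laws of large numbers.

*Theorem 3 (Weak law).* Fix an integer $k\ge1$. The following statements are equivalent.

1. $R(\infty)=\infty$.
2. $\bar X_n\to0$ in $\mathcal L^1$ for every infinite sequence in $\mathcal M(\xi)$.
3. $\bar X_n\to0$ in probability for every infinite exchangeable sequence with $|X_i|\sim\xi$ and $\mathbb E(X_{k+1}|X_1,\ldots,X_k)=0$.

*Theorem 4 (Strong law).* We have $\bar X_n\to0$ almost surely for every infinite sequence in $\mathcal M(\xi)$ if and only if

$$\int_2^\infty\frac{dH(t)}{H(t)R(t)}<\infty.\tag{3}$$

Condition (3) is equivalent to $\sum_j\epsilon_{2^j}<\infty$. If it fails, there is an identically distributed symmetric sequence, with $|X_i|\sim\xi$ and $\mathbb E(X_j|X_i)=0$ for all $i\ne j$, for which $P(\bar X_n\to0)=0$.

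*Corollary 1.* If $\mathbb E\{\xi^2/\log^2(e+\xi)\}<\infty$, the strong law holds throughout $\mathcal M(\xi)$. For every $\delta>0$ there is a $\xi$ with $\mathbb E\{\xi^2/\log^{2+\delta}(e+\xi)\}<\infty$ for which the weak law fails for some sequence in $\mathcal M(\xi)$.

*Remark 1.* By Theorem 3, conditioning on any fixed number of earlier variables does not improve the criterion for the weak law, although conditioning on all of them removes it. For strictly stationary sequences, the ergodic theorem upgrades the weak law to the strong law, so (2) is the criterion for both. Theorem 1 also shows that, under (2), the weak law needs only $\Delta_n\to0$.

## 3. UNBIASED PREDICTORS AND VARIABLE SCREENING

Call $X$ an unbiased predictor of a centered response $Y$ if $\mathbb E(X|Y)=Y$. One would expect marginal screening to retain such a predictor. Indeed, if $XY$ is integrable and $\mathrm{MDD}(Y|X)=0$, then

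$$\mathbb EY^2=\mathbb E(XY)=0.\tag{4}$$

However, MDC is well defined as soon as $\mathbb E(|X|+Y^2)<\infty$, which is also the assumption of the consistency theorem of Shao and Zhang (2014, theorem 3). This condition does not make $XY$ integrable. The following theorem determines when the conclusion of (4) survives.

*Theorem 5.*

(a) If $\mathbb EY=0$, $\mathbb E(X|Y)=Y$ and $|X|\sim\xi$, then for every $t>1$,

$$\mathbb E\phi(Y)\le144\left\{\frac1{R(t)}+\sqrt t\,\mathrm{MDD}(Y|X)\right\}.$$

In particular, if $R(\infty)=\infty$ and $Y$ is not constant, then $\mathrm{MDD}(Y|X)>0$.

(b) Suppose that $R(\infty)<\infty$, and fix $k\ge1$. There are a centered response $Y$ with $0<\mathbb EY^2<\infty$ and symmetric predictors $X_1,X_2,\ldots$ with $|X_i|\sim\xi$ that have the following properties. Given a latent variable, the predictors are iid with mean $Y$, so that $\mathbb E(X_i|Y)=Y$ and $\bar X_p\to Y$ almost surely as $p\to\infty$. Nevertheless,

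$$\mathbb E(Y|X_{i_1},\ldots,X_{i_k})=0\quad\text{for all }i_1,\ldots,i_k.$$

Part (a) gives an explicit lower bound on the marginal signal: $\mathrm{MDD}(Y|X)\ge\mathbb E\phi(Y)/(288\sqrt t)$ whenever $R(t)\ge288/\mathbb E\phi(Y)$. In part (b), martingale convergence shows that the proportion of $\mathrm{var}(Y)$ explained by $X_1,\ldots,X_p$ tends to one. Yet the population MDC of every group of at most $k$ predictors is zero.

The phenomenon does not require a heavy-tailed response.

*Proposition 1.* There is a pair $(X,Y)$, with $X$ integrable and $Y$ standard normal, such that $\mathbb E(X|Y)=Y$ and $\mathrm{MDC}(Y|X)=0$.

*Remark 2.* In these constructions, the covariance required by (4) is passed from each scale of $X$ to the next and escapes to infinity. Each scale resists this flow, and $R(\infty)$ measures the total resistance. The analogy with the recurrence criterion of Nash-Williams (1959) suggested the constructions, but it is not used in the proofs.

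## 4. EXAMPLES

*Example 1.* Let $P(\xi>x)\asymp x^{-2}(\log x)^\gamma$ as $x\to\infty$, so that $L(x)\asymp x^{-1}(\log x)^\gamma$. For $|\gamma|<1$ we have $H(t)\asymp(\log t)^{1+\gamma}$ and $R(t)\asymp(\log t)^{1-\gamma}$. The two terms of $\epsilon_n$ balance at $\log t=\sqrt n$. At $\gamma=1$ the order of $R(t)$ becomes $\log\log t$, and at $\gamma=-1$ the order of $H(t)$ does. For $\gamma>1$ the function $R$ is bounded, and for $\gamma<-1$ the function $H$ is. Theorems 1–4 give Table 1.

**Table 1.** Worst case over $\mathcal M(\xi)$ in Example 1

| Exponent | Order of $\sup\mathbb E\phi(\bar X_n)$ | Weak law | Strong law |
|---|---|---|---|
| $\gamma<-1$ | $n^{-1}$ | holds | holds |
| $\gamma=-1$ | $n^{-1}\log n$ | holds | holds |
| $-1<\gamma<1$ | $n^{-(1-\gamma)/2}$ | holds | holds |
| $\gamma=1$ | $1/\log n$ | holds | can fail |
| $\gamma>1$ | $1$ | can fail | can fail |

For pairwise independent variables or martingale difference sequences, truncation at $n$ gives $\mathbb E\phi(\bar X_n)=O\{H(n)/n+L(n)\}$. This is $O\{n^{-1}(\log n)^{1+\gamma}\}$ when $\gamma>-1$. A change in the tail that costs those sequences a logarithmic factor therefore costs pairwise martingale differences a power of $n$.

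*Example 2.* Condition (2) can hold for very heavy but irregular tails. Since $R(2t)-R(t)\ge1/\{2tL(t)\}$, it holds whenever $\liminf_{t\to\infty}tL(t)=0$. Put $t_1=2$ and $t_{j+1}=\exp(jt_j)$, and let $P(\xi=t_{j+1})=1/(jt_jt_{j+1})$ for $j\ge1$. Place the remaining mass at the point of $(0,1)$ that makes $\mathbb E\xi=1$. Then $t_jL(t_j)\le2/j$, so the weak law holds throughout $\mathcal M(\xi)$, although $\mathbb E\xi\log^+\xi=\infty$.

## 5. DISCUSSION AND CONCLUSIONS

For the law of large numbers, vanishing pairwise MDD behaves much more like zero correlation than like independence. It allows the variance to diverge, but for regular tails only by a logarithmic margin. Tests (2) and (3) give the exact extent of that margin.

Two questions remain open. First, our necessity statements range over all marginals with a given law of $|X_i|$. For a prescribed asymmetric marginal the tests are still sufficient, but we do not identify the exact condition. Second, for $k\ge2$ we have shown that the weak-law test is unchanged, but we have not determined the finite-sample rate or the test for the strong law.

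## TECHNICAL APPENDIX

Write $T_t(x)=\max\{-t,\min(x,t)\}$, and let

$$\Psi_s(x)=\int_0^xT_s(y)\,dy=\int_0^s(|x|-r)_+\,dr$$

be the loss function of Huber (1964). It is convex and $s$-Lipschitz, its derivative is 1-Lipschitz, and $\Psi_1\le\phi\le2\Psi_1$.

*Lemma A.1.* If $V$ is integrable with mean zero, then $|\mathbb E\{VT_t(U)\}|\le\sqrt t\,\mathrm{MDD}(V|U)$.

*Proof.* Put $k_\delta(u)=(2/\pi)\int_\delta^\infty\sin(ts)\sin(us)s^{-2}\,ds$, so that $k_0=T_t$. For $0<\delta\le\pi/t$, the function $\sin(ts)/s$ is nonnegative and decreasing on $(0,\delta]$. The second mean value theorem then gives

$$|T_t(u)-k_\delta(u)|\le\frac{2t}\pi\sup_{y>0}\left|\int_0^y\frac{\sin r}r\,dr\right|<\infty.$$

By dominated convergence, $\mathbb E\{Vk_\delta(U)\}\to\mathbb E\{VT_t(U)\}$ as $\delta\downarrow0$. Fubini's theorem and the Cauchy–Schwarz inequality yield

$$|\mathbb E\{Vk_\delta(U)\}|\le\frac2\pi\left(\frac{\pi t}2\right)^{1/2}\left\{\frac\pi2\mathrm{MDD}(V|U)^2\right\}^{1/2}=\sqrt t\,\mathrm{MDD}(V|U).\qquad\square$$

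*Lemma A.2.* Let $J$ be nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $J(0)=0$ and $J(s)/s\to0$ as $s\to\infty$. Let $A$ be nonnegative and nondecreasing. Suppose that

$$J(s)\le A(x)+sL(x)+2xJ'(s)\quad\text{for all }s,x\ge1.\tag{A.1}$$

Then $J(1)\le\max\{4A(t),36/R(t)\}$ for every $t>1$.

*Proof.* Assume that $J(1)>4A(t)$. For $s\ge1$, let $\mathcal X_s=\{x\in[1,t]:2sL(x)\le J(s)\}$. If $x\in\mathcal X_s$, the first two terms on the right of (A.1) total at most $3J(s)/4$, so $1/x\le8J'(s)/J(s)$. It follows that

$$\int_{\mathcal X_s}x^{-2}\,dx\le8J'(s)/J(s).$$

Dividing by $J(s)$ and integrating over $s\ge1$, we obtain

$$\int_1^t\frac1{x^2}\left[\int_1^\infty\frac{\mathbf 1\{2sL(x)\le J(s)\}}{J(s)}\,ds\right]dx\le\frac8{J(1)}.\tag{A.2}$$

Suppose that $0<L(x)\le J(1)/4$. The ratio $J(s)/s$ is nonincreasing, is at least $2L(x)$ at $s=2$, and tends to zero. It therefore equals $2L(x)$ at some $s_x\ge2$. The bracket in (A.2) is then at least

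$$(s_x-1)/J(s_x)\ge1/\{4L(x)\}.$$

If $L(x)=0$, the bracket is infinite, because $J(s)\le sJ(1)$. Thus the points with $L(x)\le J(1)/4$ contribute at most $32/J(1)$ to $R(t)$. The remaining points contribute at most $4/J(1)$. $\square$

*Proof of Theorem 1.* We may assume that $\Delta_n<\infty$. Put $Z_j=(X_{j+1}+\cdots+X_n)/n$, so that $Z_0=\bar X_n$ and $Z_n=0$. Splitting $X_j$ into $T_x(X_j)$ and a remainder gives

$$\Psi_s(Z_{j-1})\le\Psi_s(Z_j)+\frac{T_s(Z_j)T_x(X_j)}n+\frac{T_x(X_j)^2}{2n^2}+\frac sn(|X_j|-x)_+.$$

We have $T_s(Z_j)T_x(X_j)\le Z_jT_x(X_j)+x(|Z_j|-s)_+$. By Lemma A.1,

$$\mathbb E\{Z_jT_x(X_j)\}\le\frac{\sqrt x}n\sum_{l>j}\mathrm{MDD}(X_l|X_j).$$

Take expectations and sum over $j>m$. With $A(x)=H(x)/(2n)+\sqrt x\,\Delta_n$, we get, for every $0\le m\le n$,

$$\mathbb E\Psi_s(Z_m)\le A(x)+sL(x)+\frac xn\sum_{j=1}^n\mathbb E(|Z_j|-s)_+.\tag{A.3}$$

Now define

$$J(s)=\frac12\mathbb E\Psi_s(Z_0)+\frac1{2n}\sum_{j=1}^n\mathbb E\Psi_s(Z_j).$$

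Since $(d/ds)\,\mathbb E\Psi_s(Z)=\mathbb E(|Z|-s)_+$, this function has the shape required in Lemma A.2. Moreover, the last term of (A.3) is at most $2xJ'(s)$. Averaging (A.3) over $m$ with the weights in $J$ gives (A.1). Hence

$$\mathbb E\phi(\bar X_n)\le4J(1)\le\max\{16A(t),144/R(t)\}.\qquad\square$$

**Blocks and labels.** Both lower-bound constructions use the following decomposition. Let $Q$ be the quantile function of $\xi$. Define $0=u_0<u_1<\cdots$ by $\int_{u_j}^1Q=2^{-j}$, so that $u_j\uparrow1$. Let $p_j=u_j-u_{j-1}$, and let $F_j$ be the law of $Q$ at a uniform point of $(u_{j-1},u_j]$. Then $\xi$ has law $\sum_jp_jF_j$, and $F_j$ has mean $a_j=2^{-j}/p_j$.

The $a_j$ are nondecreasing, and $Q\le a_{j+1}$ on $(0,u_j]$. Since $a_1\le\mathbb E\xi$, we have $1/2\le a_1\le1$ and $p_1\ge1/2$. Put

$$c_j=2^{-j}a_j=p_ja_j^2,\qquad h_K=\sum_{j\le K}c_j,\qquad r_K=\sum_{j\le K}\frac1{c_j}.$$

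A *label* is a nonzero integer $l$, and we write $a(l)=\mathrm{sign}(l)a_{|l|}$. Given random labels $\ell_i$, we generate the $X_i$ conditionally independently, as $\mathrm{sign}(\ell_i)$ times a draw from $F_{|\ell_i|}$. The conditional mean of $X_i$ is then $a(\ell_i)$. If $P(|\ell_i|=j)=p_j$ for all $j$, then $|X_i|\sim\xi$.

*Lemma A.3.* For every $K\ge1$, we have $H(4a_K)\le64h_K$ and $R(4a_K)\ge r_K/16$.

*Proof.* The first bound follows from $H(4a_K)\le16H(a_K)$ and

$$H(a_K)\le\mathbb E\{\xi\min(\xi,a_K)\}\le\sum_{j<K}2^{-j}a_{j+1}+2^{1-K}a_K\le4h_K.$$

If $x\ge a_j$, then $L(x)\le\int_{u_{j-1}}^1Q=2^{1-j}$. Hence $1/L(x)\ge\sum_{j\le K}2^{j-2}\mathbf 1(x\ge a_j)$. Since $2a_j\ge1$,

$$R(4a_K)\ge\sum_{j\le K}2^{j-2}\int_{2a_j}^{4a_j}\frac{dx}{x^2}=\frac{r_K}{16}.\qquad\square$$

*Proof of Theorem 2.* Let $K$ be the least index with $h_Kr_K\ge n$. It exists because $h_Kr_K\ge K^2$. Lemma A.3 gives $\epsilon_n\le128h_K/n$. If $K\ge2$, the lemma applied at $K-1$ also gives $\epsilon_n\le128/r_{K-1}$. Taking $t=2$ in the definition of $\epsilon_n$ shows that $\epsilon_n\le4$. With $r_0=0$, the number $\beta=\epsilon_n/2048$ therefore satisfies

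$$\beta\le\frac{h_K}{16n},\qquad\beta r_{K-1}\le\frac1{16},\qquad\beta\le\frac1{512}.$$

Set $v_0=a_1$, and for $1\le j<K$ set

$$v_j=8\beta2^j,\qquad\rho_j=\frac{1+v_j/a_j}{1-v_j/a_{j+1}}.$$

Since $\sum_{1\le j<K}v_j/a_j=8\beta r_{K-1}\le1/2$, we have $\rho_j\ge1$ and $\prod_j\rho_j\le e^{3/2}<5$.

Put $B_j=\beta c_j/h_K$ for $j\le K$, so that $\sum_jB_j=\beta$. Starting from $O_K=0$, define backward

$$I_j=O_j+B_j,\qquad O_{j-1}=I_j/\rho_{j-1},$$

stopping at $I_1$. Then $O_j\le I_j\le\beta$ and $I_1\ge\beta/5$. Finally, let

$$x_j=\frac{O_j}{a_jv_j}\quad(1\le j<K),\qquad y_{j-1}=\frac{I_j}{a_jv_{j-1}},\quad z_j=\frac{nB_j}{a_j^2}\quad(1\le j\le K).$$

These quantities are taken to be zero for all other indices. The bounds on $\beta$ give $x_j\le p_j/8$, $y_{j-1}\le p_j/4$ and $z_j\le p_j/16$. The identity $I_{j+1}=\rho_jO_j$ can be rewritten as

$$a_{j+1}y_j-a_jx_j=v_j(x_j+y_j),\qquad1\le j<K.\tag{A.4}$$

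Draw the labels $\ell_1,\ldots,\ell_n$ from the following mixture.

1. With probability $y_0$, all labels equal $1$.
2. For $1\le j<K$, with probability $x_j+y_j$, the labels are iid on $\{-j,j+1\}$ with weights proportional to $(x_j,y_j)$. By (A.4), $a(\ell_i)$ has mean $v_j$ in this case.
3. For $j\le K$, with probability $z_j$, we take $\ell_i=j\sigma_i$, where the $\sigma_i$ are exchangeable signs with $\mathbb E\sigma_1\sigma_2=-1/n$.
4. For $j\ge1$, with probability $p_j-x_j-y_{j-1}-z_j$, we take $\ell_i=j\sigma_i$ with independent fair signs.

The signs in case 3 exist. A random arrangement with $|\sum_i\sigma_i|\le1$ has $\mathbb E\sigma_1\sigma_2\le-1/n$, and it can be mixed with independent signs. The probabilities above sum to one, and $P(|\ell_i|=j)=p_j$.

Multiply all labels by one further independent fair sign. The resulting $X_i$ are exchangeable and symmetric, with $|X_i|\sim\xi$. For $j\le K$,

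$$\mathbb E\{a(\ell_2)\,\mathrm{sign}(\ell_1);|\ell_1|=j\}=v_{j-1}y_{j-1}-v_jx_j-\frac{a_jz_j}n=\frac{I_j-O_j-B_j}{a_j}=0,$$

where the term $v_jx_j$ is absent for $j=K$. For $j>K$ only case 4 contributes, and the expectation is again zero. By sign symmetry, $\mathbb E\{a(\ell_2)|\ell_1\}=0$, and hence $\mathbb E(X_2|X_1)=0$.

Case 1 has probability $y_0\ge\beta/5$. In that case $|\bar X_n|$ is the average of $n$ independent draws from $F_1$, whose mean is at least $1/2$. Jensen's inequality gives

$$\mathbb E\phi(\bar X_n)\ge y_0\Psi_1(1/2)\ge\beta/40\ge10^{-5}\epsilon_n.$$

By the classical weak law for $F_1$, we also have $P(|\bar X_n|\ge1/4)\ge y_0/2$ for all large $n$. $\square$

*Proof of Theorem 3.* Statement 1 implies statement 2 by Theorem 1. The sequences in statement 3 belong to $\mathcal M(\xi)$, so statement 2 implies statement 3. If $R(\infty)<\infty$, take the sequence in Theorem 5(b), which is proved below. It is exchangeable and satisfies

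$$\mathbb E(X_{k+1}|X_1,\ldots,X_k)=\mathbb E(Y|X_1,\ldots,X_k)=0.$$

Its sample mean converges to the nonconstant variable $Y$, so statement 3 fails. $\square$

*Proof of Theorem 4.* We first work with the series $\sum_j\epsilon_{2^j}$, and then relate it to (3).

*Step 1: convergence of the series is sufficient.* We claim that $L(m)\le\epsilon_m$. Since $L$ is nonincreasing, $L(t)\le1/R(t)$ for every $t>1$. If $t\le m$, then $L(m)\le L(t)$. If $t>m$, then

$$L(m)-L(t)=\int_m^tP(\xi>x)\,dx\le\frac{H(t)}{2m}.$$

The claim follows in both cases.

Let $n=m^3$, and divide the first $n$ variables into $m^2$ consecutive blocks of length $m$, with block means $Y_b$. A partial sum consists of complete blocks and fewer than $m$ further terms. Hence

$$M_n:=\frac1n\max_{l\le n}\left|\sum_{i\le l}X_i\right|\le\frac1{m^2}\sum_b|Y_b|+\frac1m+\frac1n\sum_{i\le n}(|X_i|-m)_+.$$

By convexity and Theorem 1, $\mathbb E\Psi_1(m^{-2}\sum_b|Y_b|)\le144\epsilon_m$. The last term has mean $L(m)\le\epsilon_m$. Therefore, for $m>1/\delta$,

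$$P(M_n>3\delta)\le\{144/\Psi_1(\delta)+1/\delta\}\,\epsilon_m.$$

Taking $m=2^j$, the Borel–Cantelli lemma gives $M_{8^j}\to0$ almost surely. Finally, $|\bar X_l|\le8M_{8^j}$ for $8^{j-1}<l\le8^j$.

*Step 2: convergence of the series is necessary.* Concatenate independent vectors from Theorem 2, of lengths $2,4,8,\ldots$. The resulting sequence has the properties stated in Theorem 4. If the series diverges, the second Borel–Cantelli lemma shows that, almost surely, infinitely many of these vectors have mean at least $1/4$ in absolute value. This is incompatible with $\bar X_n\to0$.

*Step 3: equivalence with (3).* If $H(\infty)=\mathbb E\xi^2<\infty$, then $L(x)\le\mathbb E\xi^2/x$. Thus $R(\infty)=\infty$ and $\epsilon_n\le\mathbb E\xi^2/n$, and both the series and the integral converge. If $H(\infty)=\infty$ and $R(\infty)<\infty$, both diverge.

In the remaining case, $R$ is a continuous increasing bijection from $(1,\infty)$ onto $(0,\infty)$. Define $t_y$ by $R(t_y)=1/y$, and put $G(y)=H(t_y)/y$. If $\epsilon_n<y$, then $n>G(y)$. Conversely, if $n\ge G(y)$, then $\epsilon_n\le2y$. Hence $N(y)=\#\{j\ge0:\epsilon_{2^j}\ge y\}$ satisfies

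$$N(y)\ge\log_2G(y),\qquad N(3y)\le1+\log_2^+G(y).$$

The series equals $\int_0^4N(y)\,dy$, and $\log(1/y)$ is integrable at zero. The series therefore converges if and only if

$$\int_0^{1/R(2)}\log\frac{H(t_y)}{H(2)}\,dy<\infty.$$

By Tonelli's theorem, this integral equals the one in (3). $\square$

*Proof of Corollary 1.* Under the moment condition,

$$C:=\int_e^\infty\frac{L(x)}{\log^2x}\,dx\le\mathbb E\left\{\xi\int_e^{\max(\xi,e)}\frac{dx}{\log^2x}\right\}<\infty.$$

If $C=0$, then $\xi$ is bounded and $\epsilon_n=O(1/n)$. Otherwise, the Cauchy–Schwarz inequality gives $(\log\log t)^2\le CR(t)$ for $t>e$. Since $x/\log(e+x)$ is increasing, we also have $H(t)=O(\log^2t)$. Choosing $\log t=n^{1/4}$ yields $\epsilon_n=O(1/\log^2n)$, and Theorem 4 applies. For the second assertion, take $\gamma=1+\delta/2$ in Example 1. $\square$

*Proof of Theorem 5(a).* Given $Y$, let $X_1,X_2,\ldots$ be iid with the conditional law of $X$. For $i\ne j$ we have $\mathbb E(X_je^{isX_i})=\mathbb E(Ye^{isX})$, so $\Delta_n\le\mathrm{MDD}(Y|X)$. Also $\bar X_n\to Y$ almost surely. Apply Theorem 1 and Fatou's lemma. $\square$

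*Proof of Theorem 5(b).* By Lemma A.3, $\sum_j1/c_j<\infty$, and in particular $a_j\to\infty$. Choose $\eta>0$ with $\eta\le c_j/4$ for all $j$, and now put $v_N=\eta2^N$ for $N\ge0$. Then

$$v_N\le a_N/4\quad(N\ge1),\qquad\sum_{N\ge1}v_N/a_N<\infty.$$

Let $\mathcal P_N$ be the simplex of probability vectors on the labels $\pm1,\ldots,\pm N$, and write $\theta(\mu)=\sum_la(l)\mu(l)$. Let $f$ denote any monomial $f(\mu)=\prod_{i=1}^k\mu(l_i)$. We seek a random $\mu$ such that $\mathbb E\{\theta(\mu)f(\mu)\}=0$ for every $f$.

For a probability vector $\kappa$, define

$$D_\kappa f(\mu)=\frac d{dt}f\{(1-t)\mu+t\kappa\}\Big|_{t=0}.$$

This is affine in $\kappa$, and $|D_\kappa f|\le k$. We write $D_l$ when $\kappa$ is the point mass $\delta_l$. For a finite measure $\lambda$ on $\mathcal P_N\times\{\pm1\}$, with total mass $\|\lambda\|$, set

$$\mathcal D_N(\lambda,f)=\int\frac\sigma{a_N}D_{\sigma N}f(\mu)\,\lambda(d\mu,d\sigma).$$

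All measures below are nonnegative.

*Step 1: moving the mean to $\pm v_N$.* Let $\nu$ be a finite measure on $\mathcal P_{N+1}\times\{\pm1\}$ carried by $\{|\theta|\le v_N\}$. Given $(\mu,\sigma)$, put $\mu_t=(1-t)\mu+t\delta_{\sigma(N+1)}$. Then $\theta(\mu_t)$ reaches $\sigma v_N$ at time

$$\tau=\frac{v_N-\sigma\theta(\mu)}{a_{N+1}-\sigma\theta(\mu)}\le\frac{2v_N}{a_{N+1}}\le\frac12.$$

Let $\nu^*$ be the image of $\nu$ under $(\mu,\sigma)\mapsto(\mu_\tau,\sigma)$. Let $\lambda^\nu$ be the image of

$$a_{N+1}(1-t)^{-1}\mathbf 1(0<t<\tau)\,dt\,d\nu$$

under $(t,\mu,\sigma)\mapsto(\mu_t,\sigma)$. Since $(d/dt)f(\mu_t)=D_{\sigma(N+1)}f(\mu_t)/(1-t)$, we have

$$\int\sigma f\,d\nu^*=\int\sigma f\,d\nu+\mathcal D_{N+1}(\lambda^\nu,f),\qquad\|\lambda^\nu\|\le4v_N\|\nu\|.\tag{A.5}$$

The measure $\lambda^\nu$ is carried by $\{|\theta|\le v_N\}$.

*Step 2: induction.* We construct measures $\nu_N$ as in Step 1, and measures $\lambda_N$ on $\mathcal P_N\times\{\pm1\}$ carried by $\{|\theta|\le v_{N-1}\}$, such that

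$$\sum_{M=0}^{N-1}\int\sigma f\,d\nu_M^*=\mathcal D_N(\lambda_N,f)\quad\text{for every }f.\tag{A.6}$$

To start, let $\nu_0$ give unit mass to each of the two points $((\delta_1+\delta_{-1})/2,\pm1)$, and let $\lambda_1=\lambda^{\nu_0}$. Then (A.6) holds for $N=1$ by (A.5).

Suppose that $\lambda_N$ has been constructed. Put $g_N=1/a_N+1/a_{N+1}$ and

$$\kappa_\sigma=\frac1{g_N}\left(\frac{\delta_{\sigma N}}{a_N}+\frac{\delta_{-\sigma(N+1)}}{a_{N+1}}\right).$$

Then $\theta(\kappa_\sigma)=0$, and

$$\frac\sigma{a_N}D_{\sigma N}-\sigma g_ND_{\kappa_\sigma}=\frac{-\sigma}{a_{N+1}}D_{-\sigma(N+1)}.\tag{A.7}$$

By Lagrange interpolation, there are constants $w_0,\ldots,w_k$ such that $q'(0)=\sum_iw_iq(i/k)$ for every polynomial $q$ of degree at most $k$. Let $W=\sum_i|w_i|$. Define $\nu_N$ as the sum, over those $i$ with $w_i\ne0$, of the images of $g_N|w_i|\lambda_N$ under

$$(\mu,\sigma)\mapsto\big((1-i/k)\mu+(i/k)\kappa_\sigma,\ -\sigma\,\mathrm{sign}(w_i)\big).$$

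This measure is carried by $\{|\theta|\le v_N\}$, and

$$\int\sigma f\,d\nu_N=-\int\sigma g_ND_{\kappa_\sigma}f\,d\lambda_N.$$

Let $\check\lambda_N$ be $\lambda_N$ with $\sigma$ reversed, and set $\lambda_{N+1}=\check\lambda_N+\lambda^{\nu_N}$. Then (A.5) and (A.7) give (A.6) at $N+1$.

The masses satisfy, for $N\ge1$,

$$\|\nu_N\|\le\frac{2W\|\lambda_N\|}{a_N},\qquad\|\lambda_{N+1}\|\le\left(1+\frac{8Wv_N}{a_N}\right)\|\lambda_N\|.$$

Hence $\Lambda=\sup_N\|\lambda_N\|$ is finite. The right side of (A.6) is bounded by $k\Lambda/a_N$, which tends to zero.

Let $\Pi$ be the $\mu$-marginal of $\sum_{N\ge0}\nu_N^*/v_N$. Since $\theta=\sigma v_N$ under $\nu_N^*$, we conclude that

$$\int\theta f\,d\Pi=0\quad\text{for every }f,\qquad0<\int\theta^2\,d\Pi=\sum_Nv_N\|\nu_N\|<\infty.\tag{A.8}$$

*Step 3: matching the marginal law.* Let $q_j=\int\mu(\{-j,j\})\,d\Pi$. We bound the contribution of each $\nu_N^*/v_N$ to $q_j$.

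The terms with $N\le j-2$ contribute nothing. Those with $N\ge j$ contribute at most

$$\sum_{N\ge j}\frac{2W\Lambda}{a_jv_N}=\frac{4W\Lambda}\eta p_j.$$

For $N=j-1\ge1$, weight on $\pm j$ comes only from $\kappa_\sigma$ and from Step 1. It is at most $a_{j-1}/a_j+\tau\le2a_{j-1}/a_j$. This term therefore contributes at most

$$\frac{4W\Lambda}{a_jv_{j-1}}=\frac{8W\Lambda}\eta p_j.$$

For $j=1$, the term $N=0$ contributes $2/\eta\le4p_1/\eta$. Thus $q_j\le Cp_j$, for a constant $C$ that does not depend on $j$.

Add to $\Pi/C$ the mass $p_j-q_j/C$ at $(\delta_j+\delta_{-j})/2$, for each $j$. The result is a probability measure under which $\mathbb E\mu(\{-j,j\})=p_j$. The added points have $\theta=0$, so the new measure still annihilates every $\theta f$ and gives $\theta$ a finite, positive second moment.

Draw $\mu$ from this measure, draw the labels iid from $\mu$, and set $Y=\theta(\mu)$. Given $\mu$, the $X_i$ are iid with mean $Y$, and unconditionally $|X_i|\sim\xi$. By (A.8), $\mathbb E(Y|\ell_1,\ldots,\ell_k)=0$, and hence $\mathbb E(Y|X_1,\ldots,X_k)=0$. Exchangeability extends this to any $k$ indices. Multiplying $Y$ and all the $X_i$ by one independent fair sign preserves these properties and makes the marginals symmetric. $\square$

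*Proof of Proposition 1.* Let $\Gamma_0=\{|Y|<2\}$, and let $\Gamma_N=\{2^N\le|Y|<2^{N+1}\}$ for $N\ge1$. Put $\alpha_{-1}=\alpha_0=0$ and

$$\alpha_N=\frac{\mathbb E(Y^2;|Y|<2^N)}{\mathbb E(|Y|;\Gamma_N)},\qquad N\ge1.$$

Choose a strictly increasing sequence $b_N\ge2(\alpha_N+\alpha_{N-1}+2^N)$. Given $Y$, on the event $\Gamma_N$, let

$$X=\begin{cases}b_{N+1}\,\mathrm{sign}(Y)&\text{with probability }(\alpha_N+|Y|)/b_{N+1},\\-b_N\,\mathrm{sign}(Y)&\text{with probability }\alpha_N/b_N,\\0&\text{otherwise.}\end{cases}$$

Then $\mathbb E(X|Y)=Y$. Since $\alpha_NP(\Gamma_N)\le2^{-N}$,

$$\mathbb E|X|=\mathbb E|Y|+2\sum_N\alpha_NP(\Gamma_N)<\infty.$$

By the definition of the $\alpha_N$,

$$2b_{N+1}\mathbb E(Y;X=b_{N+1})=\alpha_N\mathbb E(|Y|;\Gamma_N)+\mathbb E(Y^2;\Gamma_N)-\alpha_{N+1}\mathbb E(|Y|;\Gamma_{N+1})=0.$$

The values $-b_{N+1}$ and $0$ are handled by symmetry. Hence $\mathbb E(Y|X)=0$. $\square$
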